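\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\mbox{}\hfill$\Box$\par\medskip}
\newcommand{\ric}{{\it RIC}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\late}{\mbox{ late}}

\begin{document}
\title{On tail estimates for Randomized Incremental Construction\\ with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The randomized incremental construction (\ric) of Clarkson and Shor \cite{CS89} inserts objects in a random order while maintaining a conflict graph. Sen \cite{Sen19} studied tail estimates for its work when the order is uniformly random. We ask how far such estimates extend to orders obtained by sorting $k$-wise independent priorities.

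For the trapezoidal map of $n$ disjoint segments we find the exact independence needed for optimal expected work. With any $4$-wise independent priorities it is $O(n\log n)$, whereas $3$-wise independent priorities can make it $\Omega(n^{3/2})$. For every fixed even $k\ge4$ we also determine the exponent of the tail to within an additive $1/9$. The work exceeds $\lambda n\log n$ with probability $O(\lambda^{-(2k/7-1/9)})$, and we construct examples showing that the exponent cannot be raised above $2k/7$. The lower bounds also hold for the conflict-graph construction of planar Delaunay triangulations and 3-D convex hulls. For these two problems we prove expected work $O(n\log^2 n)$ when $k=4$ and $O(n\log n)$ when $k=6$.
\end{abstract}

\section{Introduction}

Randomized incremental construction builds a geometric structure on a set $S$ of $n$ objects by inserting them one at a time \cite{CS89}. In the version considered here, every object $s$ receives a {\it priority} $u_s$, uniform in $[0,1]$, which we regard as its time of insertion (Figure~\ref{fig:ric}). The priorities are {\it $k$-wise independent} if any $k$ of them are independent. We always have $k\ge2$, so ties have probability zero.

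\begin{figure}[h]
\centering
\fbox{\parbox{0.8\textwidth}{
1. Draw $k$-wise independent priorities $(u_s)_{s\in S}$ and set $R=\emptyset$.\\
2. For each $s\in S$, in increasing order of $u_s$:\\
\hspace*{2.5em} add $s$ to $R$; update the structure of $R$ and its conflict graph.}}
\caption{\ric\ with limited independence}
\label{fig:ric}
\end{figure}

The structure of $R$ consists of {\it configurations}. A configuration $\sigma$ conflicts with $\ell(\sigma)$ objects of $S$, all of them uninserted, and the conflict graph records these pairs. We consider three instances, always in general position:
\begin{itemize}
\item the open trapezoids of the trapezoidal map of disjoint segments, in conflict with the segments that meet them;
\item planar Delaunay triangles, in conflict with the points inside their circumcircles;
\item the facets of a 3-D convex hull, in conflict with the points beyond them.
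\end{itemize}
The {\it work} of a run is
\[ W=\sum_{\sigma}\,(1+\ell(\sigma)), \]
summed over all configurations that ever appear. For a uniformly random order, $\E W=O(n\log n)$ in all three instances.

Early tail estimates for \ric\ are due to Clarkson, Mehlhorn and Seidel \cite{CMS93} and to Mehlhorn, Sharir and Welzl \cite{MSW93}. Sen \cite{Sen19} treated the conflict graph by martingale methods and gave high probability bounds of $O(n\log^2n)$ on the work. He also described an input, made of two piles of segments, whose work is $\Omega(n\log n\log\log n)$ with inverse polynomial probability. All of these results assume a uniformly random permutation.

Sen points out that his bounds avoid restarting the algorithm with fresh random bits. This raises the question of how much randomness the single run needs. Mulmuley \cite{Mu96} showed that bounded independence preserves the expected cost. In the form recorded in \cite{SA96}, his argument uses $(3d+2)$-wise independence when a configuration is defined by at most $d$ objects. This is $14$ for trapezoids and $11$ for Delaunay triangles. For quicksort, Knudsen and St\"ockel \cite{KS15}, improving on \cite{KR93}, obtained expected cost $O(n\log n)$ with $k=4$ and $O(n\log^2n)$ with $k=2$. Exact thresholds are known for some hashing problems, notably linear probing \cite{PT16}. We know of no such threshold for geometric \ric.

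We prove the following.
\begin{enumerate}
\item For trapezoidal maps of disjoint segments, $4$-wise independence is necessary and sufficient to guarantee $\E W=O(n\log n)$. Below the threshold the loss is polynomial, unlike for quicksort: $\E W$ can be $\Omega(n^{3/2})$ for $k=3$ and $\Omega(n^2)$ for $k=2$ (Theorems~\ref{thm:trap} and~\ref{thm:mean}).
\item For the same problem and fixed even $k\ge4$, the estimate $\Pr[W\ge\lambda n\log n]=O(\lambda^{-p})$ holds for $p=2k/7-1/9$. It fails, for some inputs and priorities, for every $p>2k/7$ (Theorems~\ref{thm:trap} and~\ref{thm:tail}).
\item The same lower bounds hold for Delaunay triangulations and 3-D hulls. There $\E W$ is $O(n^2)$, $O(n\log^2n)$ and $O(n\log n)$ for $k=2,4$ and $6$ respectively (Theorem~\ref{thm:del}). So $k=4$ is the threshold for near-linear expected work.
\end{enumerate}

\noindent{\bf Remark} As in \cite{Sen19}, we count changes to the structure and the conflict graph rather than machine operations. The lower bounds concern algorithms that store the whole conflict graph, and they use distributions built for the purpose.

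\subsection{Main techniques and organization}

The number $2/7$ comes from two events that can be forced together. Under $k$-wise independence, a set that should have received $t$ insertions can be left almost untouched with probability about $t^{-k/2}$. We show that, at no further cost in the exponent, about $t^{3/4}$ of its members can be made to arrive in the worst order. On Sen's input each of these arrivals costs about $nt$. So the work is about $nt^{7/4}$ with probability about $t^{-k/2}$. The distribution is obtained from linear programming duality, hypercontractivity and polynomial extrapolation.

For the upper bounds we cannot condition on the objects that define a trapezoid, since this may use up all four degrees of independence. Instead we cover the configurations by a few sets fixed in advance. For long thin trapezoids this requires a planar separator argument.

Section~\ref{sec:tools} collects the probabilistic tools, and Section~\ref{sec:darts} applies them to the dart throwing game. Section~\ref{sec:del} illustrates the covering method on Delaunay triangulations. Section~\ref{sec:trap} gives the sharper analysis of trapezoidal maps. The lower bounds are in Section~\ref{sec:lower}, which uses only Lemmas~\ref{lem:dual} and~\ref{lem:tilt}. Two covering lemmas are proved in the Appendix.

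\section{Basic Tools}
\label{sec:tools}

We write $\E[X;F]$ for $\E[X{\bf 1}_F]$ and $\|X\|_p$ for $(\E|X|^p)^{1/p}$. Implied constants may depend on $k$ and $p$. In all upper bounds $k=2j$ is a fixed even number.

The upper bounds split the work by size and by time. A {\it scale} is a pair $(L,\tau)$ with $L\in\{1,2,4,\ldots\}$, $L\le n$, and $\tau\in\{1,\frac12,\frac14,\ldots\}$. We always put
\[ t=L\tau . \]
{\it Phase} $\tau$ is the time interval $(\tau/2,\tau]$. At a given scale, an object is {\it early} if its priority is at most $\tau$. A set is {\it late} if all its members have priority above $\tau/2$.

A family of random variables indexed by scales is {\it $p$-summable} if their $p$-norms are $O(\min(t,1/t)^\delta)$ for a fixed $\delta>0$. These norms then add up to $O(\log n)$ over all scales. We use $t_0$ for a sufficiently large constant. Note that $t>t_0$ implies $L>t_0$.

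\begin{lemma}
\label{lem:mom}
Let $N$ be the number of early members of a fixed set $B$. Let $\mu\ge|B|\tau$ and $1\le r\le k$.
\begin{enumerate}
\item[(a)] If $\mu=O(1)$, then $\E N^r=O(\mu)$.
\item[(b)] If $\mu=\Omega(1)$ and $m\ge2\mu$, then $\E[N^r;N>m]=O(\mu^jm^{r-k})$.
\item[(c)] If $t\ge1$ and $A$ is a fixed set of size $\Omega(L)$, then $\Pr[A\late]=O(t^{-j})$. If also $|B|=O(L)$, then $\E[N^r;A\late]=O(t^{r-j})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first $k$ moments of $N$ are those of a binomial variable. Hence $\E N^k=O(\mu+\mu^k)$, which gives (a), and $\E(N-\E N)^k=O(\mu+\mu^j)$. When $N>m\ge2\mu$ we have $N^r\le m^{r-k}2^k(N-\E N)^k$, which gives (b).

The number of members of $A$ with priority at most $\tau/2$ has mean $\Omega(t)$. The central moment bound shows that it vanishes with probability $O(t^{-j})$. For the last claim take $\mu=\Theta(t)$, split according to whether $N\le2\mu$, and use (b).
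\end{proof}

The next two lemmas serve the lower bounds. A function on a finite product space has {\it degree} at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates. The first lemma is a form of the usual duality for limited independence (see \cite{BGP12}). Duality has been combined with hypercontractivity before, for example in \cite{OZ18}.

\begin{lemma}
\label{lem:dual}
Let $U$ be the uniform distribution on a finite product space and let $\rho$ be any distribution on it. Suppose that $\E_\rho f\le\Lambda\,\E_Uf$ for every nonnegative $f$ of degree at most $k$. Then there is a $k$-wise independent distribution $\nu$ with uniform marginals such that $\nu\ge\rho/\Lambda$ pointwise.
\end{lemma}
\begin{proof}
On the space of functions of degree at most $k$, the functional $\E_U-\E_\rho/\Lambda$ is nonnegative on nonnegative functions. By Farkas' lemma it is given by a nonnegative measure $\nu'$. Then $\nu=\nu'+\rho/\Lambda$ agrees with $U$ on this space, which includes the constants.
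\end{proof}

\begin{lemma}
\label{lem:tilt}
Let $X_1,\ldots,X_m$ be independent variables with finite ranges. Suppose that $\E\psi_i(X_i)=0$ and $|\psi_i|\le\theta$ for all $i$. Then every nonnegative $f$ of degree at most $k$ satisfies
\[ \E\Big[f\prod_i(1+\psi_i(X_i))\Big]\le e^{k+m\theta^2/2}\,\E f . \]
\end{lemma}
\begin{proof}
Put $g(y)=\E[f\prod_i(1+y_i\psi_i(X_i)/\theta)]$. This is a multilinear polynomial of degree at most $k$. On $\{-1,1\}^m$ it is nonnegative and has mean $\E f$. By hypercontractivity, a polynomial of degree at most $k$ on the uniform cube satisfies $\|g\|_2\le e^k\|g\|_1$ \cite[Theorem 9.22]{OD14}. The Cauchy--Schwarz inequality, applied to the coefficients of $g$, gives $g(\theta,\ldots,\theta)\le(1+\theta^2)^{m/2}\|g\|_2$.
\end{proof}

\section{Application to the dart throwing game}
\label{sec:darts}

An object in a list is a {\it record} if its priority is smaller than those of all objects before it in the list. Records are the changes of the leftmost dart in the game used in \cite{Sen19}. For $p=1$ the following lemma and its proof are essentially those of \cite{KS15}.

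\begin{lemma}
\label{lem:rec}
If $1\le p<j$, the number of records in a fixed list of at most $n$ objects has $p$-norm $O(\log n)$.
\end{lemma}
\begin{proof}
Consider the records that have position in $(L,2L]$ and are inserted in phase $\tau$. They are early, and there are none unless the first $L$ objects form a late set. By Lemma~\ref{lem:mom}, their number has $p$-th moment $O(t)$ for $t\le1$ and $O(t^{p-j})$ for $t>1$. So it is $p$-summable.
\end{proof}

We also need to limit the number of records during a rare event. A routine count of boxes is enough.

\begin{lemma}
\label{lem:mono}
Let $t\ge1$ and fix a list of $O(L)$ objects. Let $M$ be the length of its longest subsequence of early objects with monotone priorities. For $m\ge1$ and $1\le r\le k$,
\[ \E[M^r;M>m]=O(t^km^{r+1-2k}). \]
\end{lemma}
\begin{proof}
Let $g$ be a positive integer not exceeding the length of the list. Cut the list into $g$ consecutive pieces of size $O(L/g)$, and cut $[0,\tau]$ into $g$ equal intervals. This gives $g^2$ boxes. The expected number of $k$-subsets that lie in a common box is $O(g^2(t/g^2)^k)$.

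A monotone subsequence visits fewer than $2g$ boxes. So if $M\ge3kg$, there are at least $g$ such subsets. Markov's inequality now gives $\Pr[M>m]=O(t^km^{1-2k})$, a bound that is trivial for $m<3k$. Sum it over $m,2m,4m,\ldots$.
\end{proof}

\subsection{Comparison with an earlier bound}

The argument of \cite{Mu96} bounds the probability of each configuration separately. It fixes the priorities of the defining objects and applies the remaining independence to the conflict list. It therefore works for general configuration spaces, but the independence it needs grows with $d$.

We follow the quicksort analysis of \cite{KS15} in treating many configurations at once. They will share a {\it core} $A$, which must be late if any of them is to appear. A {\it container} $B$ will control how many of them appear. Cores are closely related to the Mnets of Mustafa and Ray \cite{MR17}.

\section{Delaunay triangulations and 3-D convex hulls}
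\label{sec:del}

Lifting to the paraboloid turns Delaunay triangles into hull facets with the same conflicts. So it suffices to treat $n$ points in ${\mathbb R}^3$. We use two theorems of Matou\v{s}ek.
\begin{itemize}
\item {\it Shallow cuttings, in dual form} \cite{Ma92a}. For $1\le r\le n$ there are $O(n/r)$ subsets of $S$, each of size $O(r)$, such that the points in any halfspace with at most $r$ points lie in one of these subsets.
\item {\it Simplicial partitions} \cite{Ma92b}. For $2\le s<|B|$, a set $B\subset{\mathbb R}^3$ can be divided into classes of size between $s$ and $2s$, each enclosed in a simplex, so that any plane crosses $O((|B|/s)^{2/3})$ of the simplices.
\end{itemize}

Consider the facets with $L\le1+\ell(\sigma)<2L$. The first theorem gives $O(n/L)$ containers of size $O(L)$, such that the vertices and conflicts of each facet lie in one container $B$.

If $L>t_0$, apply the second theorem to each container that is used, with $s$ a small constant fraction of $L$. The classes crossed by a plane then hold fewer than $L/2$ points. So the conflict list of the facet includes a whole class $A$, of size $\Omega(L)$. If $L\le t_0$, take $A=\emptyset$. In either case the facets are assigned to $O(n/L)$ pairs $(A,B)$.

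Let $Y$ count the facets assigned to $(A,B)$ that are created in phase $\tau$, and let $N$ count the early members of $B$. Then $Y=0$ unless $A$ is late. Each counted facet has three early vertices in $B$. The facets created by one insertion form a cycle around the new vertex, so at most $N$ of them are counted. Hence $Y\le N^2$. For $1\le p\le j$, Lemma~\ref{lem:mom} gives
\[ \E Y^p=O(t)\quad(t\le t_0),\qquad \E Y^p=O(t^{2p-j})\quad(t>t_0). \]
Each facet costs less than $2L$, so one scale contributes $O(n\max\|Y\|_p)$ to $\|W\|_p$. For fixed $L$, the parameter $t$ runs through the powers of two up to $L$. Summing over scales proves the following.

\begin{theorem}
\label{thm:del}
For planar Delaunay triangulations and 3-D convex hulls of $n$ points in general position, with $k$-wise independent priorities, $\E W$ is $O(n^2)$ for $k\ge2$, $O(n\log^2n)$ for $k\ge4$, and $O(n\log n)$ for $k\ge6$. For fixed even $k\ge6$ and $1\le p<k/4$, we have $\|W\|_p=O(n\log n)$.
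\end{theorem}

\noindent{\bf Remark} For $k=4$ the bound $Y\le N^2$ exactly cancels the probability $t^{-2}$ of a late core, and a logarithm is lost. For trapezoids we shall recover it using Lemma~\ref{lem:mono}.

\section{A sharper analysis: trapezoidal maps}
\label{sec:trap}

Let $S$ consist of $n$ disjoint segments inside a bounding box, with distinct $x$-coordinates for all endpoints. Throughout this section
\[ k=2j\ge4,\qquad p=\frac{2k}{7}-\frac19 . \]
In particular $1<p<j-6/7$.

Once the segment of an endpoint $v$ has been inserted, $v$ has a {\it wall}. This is the open vertical segment through $v$ that extends up and down to the nearest other inserted segments, or to the box. The wall enters a new {\it state} when it is created and whenever it is shortened. The {\it length} of a state is the number of segments of $S$ that meet it, including the segment of $v$.

Let $\sigma_v$ be the trapezoid that contains $v$ just before its segment is inserted. Call $v$ {\it crowded} if $\sigma_v$ contains at least $\ell(\sigma_v)/2$ endpoints. Finally, every endpoint has two lists, of the segments vertically above it and vertically below it, each ordered by increasing distance. Define
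\begin{align*}
W_1&=\mbox{the total length of all states of all walls},\\
W_2&=\mbox{the total number of records in these $4n$ lists},\\
W_3&=\mbox{the sum of $\ell(\sigma_v)$ over all crowded $v$}.
\end{align*}

\begin{lemma}
\label{lem:split}
$W=O(n+W_1+W_2+W_3)$.
\end{lemma}
\begin{proof}
The $O(n)$ final trapezoids have no conflicts. Any other trapezoid $\sigma$ is destroyed by a segment $s$ that meets it.

Suppose that $s$ has no endpoint in $\sigma$. Then $s$ crosses $\sigma$ from side to side and shortens the wall that contains its left side. Moreover, $s$ is a record in a list of every endpoint in $\sigma$. Each conflict of $\sigma$ crosses the left side or has an endpoint in $\sigma$. So $\ell(\sigma)$ is paid for by the old state of that wall and by these records. No state or record is charged twice in this way.

Suppose instead that $\sigma=\sigma_v$ for an endpoint $v$ of $s$. Each conflict meets the first state of the wall of $v$ or has an endpoint in $\sigma$. So either $v$ is crowded, or $\ell(\sigma)$ is at most twice the length of that state.
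\end{proof}

Lemma~\ref{lem:rec} gives $\|W_2\|_p=O(n\log n)$. We turn to the other two terms.

\subsection{Bounding the walls}

A {\it run} is a set of segments that are consecutive along some vertical line. The next lemma is proved in the Appendix.

\begin{lemma}
\label{lem:runs}
For $L\ge64$ there are $O(n/L)$ pairs $(A,B)$ of subsets of $S$, with $|A|=\Omega(L)$ and $|B|=O(L)$, that have the following property. For every run $R$ with $L\le|R|<2L$ and every $s\in R$, some pair satisfies $A\subseteq R\setminus\{s\}$ and $R\subseteq B$.
\end{lemma}

\begin{lemma}
\label{lem:w1}
$\|W_1\|_p=O(n\log n)$.
\end{lemma}
\begin{proof}
The lengths of the successive states of a wall strictly decrease, so states of length below $64$ contribute $O(n)$. For $L\ge64$, assign each possible state of length in $[L,2L)$ to a pair from Lemma~\ref{lem:runs}. Here $R$ is the set of segments that meet the state, and $s$ is the wall's own segment.

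Let $Y$ count the states assigned to $(A,B)$ that arise in phase $\tau$. It suffices to show that $Y$ is $p$-summable. Let $N$ count the early members of $B$. If a wall has a counted state, then $A$ is late and the wall's own segment is an early member of $B$. Each further counted state of this wall is created by a segment that meets the first one, and hence by another early member of $B$. So $Y\le2N^2$, and Lemma~\ref{lem:mom}(a) gives $\E Y^p=O(t)$ for $t\le t_0$.

Now let $t>t_0$, and set
\[ \varepsilon=\frac{(j-1)^2}{4j^2-3j+1},\qquad \gamma=\frac{2j(j-1)}{4j^2-3j+1}. \]
These satisfy $0<\varepsilon<\gamma<1$ and
\begin{equation}
\label{eq:exp}
\gamma+(1-\gamma)j-k(1-\varepsilon)=-j,\qquad \gamma+k+(1-2k)(1-\varepsilon)=-j .
\end{equation}
Cut the plane into $J=\lceil t^\gamma\rceil$ vertical slabs, each with $O(L/J)$ endpoints of $B$. Let $N_i$ count the early members of $B$ with an endpoint in slab $i$. The members of $B$ that span slab $i$ have a fixed vertical order. Let $M_i$ be the variable of Lemma~\ref{lem:mono} for this list.

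Consider a wall in slab $i$. The spanning segments that shorten it from above have monotone priorities along the list, and so do those that shorten it from below. The wall therefore has at most $N_i+2M_i$ counted states. With $Z=\max_i\max(N_i,M_i)$ we obtain
\[ Y\le6NZ\cdot{\bf 1}[A\late]. \]
Take $m=Ct^{1-\varepsilon}$ for a large constant $C$. Apply Lemma~\ref{lem:mom}(b) to each $N_i$ with $\mu=\Theta(t^{1-\gamma})$, and Lemma~\ref{lem:mono} to each $M_i$. By (\ref{eq:exp}),
\[ \E[Z^{2p};A\late]=m^{2p}\cdot O\big(t^{-j}+Jt^{(1-\gamma)j}m^{-k}+Jt^km^{1-2k}\big)=O(m^{2p}t^{-j}). \]
Also $\E[N^{2p};A\late]=O(t^{2p-j})$. The Cauchy--Schwarz inequality gives $\E Y^p=O(t^{(2-\varepsilon)p-j})$. The exponent is negative, because
\[ \frac{j}{2-\varepsilon}=\frac{4j}{7}-\frac{j(5j-3)}{7(7j^2-4j+1)}>\frac{2k}{7}-\frac{5}{49}>p . \]
\end{proof}

\subsection{Bounding the crowded insertions}

The endpoints in a trapezoid can also be covered by cores and containers. The proof is again in the Appendix.

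\begin{lemma}
\label{lem:buckets}
Let $L\ge64$ and $D\ge2L$, and let $P$ be a set of at most $D$ endpoints. There are $O(\frac{|P|}{L}\log\frac DL)$ cores, each consisting of $L/64$ points of $P$, and $O(\frac{|P|}{L}\log\frac DL)$ containers, each of at most $L/32$ points of $P$, with the following property. If $\sigma$ is a trapezoid in the map of a subset of $S$ and $L/4\le|\sigma\cap P|\le4L$, then $\sigma\cap P$ includes a core and is covered by $O(1)$ containers.
\end{lemma}

Applied to all $2n$ endpoints, this would lose a factor $\log n$. We therefore first divide the endpoints into small parts, using the planarization argument of Pach, Shahrokhi and Szegedy \cite{PSS96}.

A {\it link} is a quadruple $(a,b,v,q)$ with the following properties. Each of $a,b$ is a segment or a horizontal side of the box. The points $v\ne q$ are endpoints that lie vertically below $a$ and above $b$, strictly. The closed trapezoid between $a$ and $b$, with vertical sides through $v$ and $q$, meets fewer than $2L$ segments other than $a$ and $b$. The link has {\it weight} $L^i$ if $i$ of $a,b$ are sides of the box.

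\begin{lemma}
\label{lem:parts}
For $D\ge2L$, the endpoints can be divided into parts of size at most $D$ so that the links with $v$ and $q$ in different parts have total weight $O(nL^3\sqrt{L/D})$.
\end{lemma}
\begin{proof}
Draw a multigraph on the endpoints in which each link contributes as many copies of the straight edge $vq$ as its weight. In the counts below, a side of the box thus stands for $L$ choices.

Given one endpoint of a link, there are $O(L)$ choices for each of $a$ and $b$. The other endpoint is then among the $4L$ nearest endpoints between $a$ and $b$, to the left or to the right. So all degrees are $O(L^3)$. In the same way, a vertical segment that meets $O(L)$ segments of $S$ meets the trapezoids of $O(L^4)$ edges.

Suppose that the trapezoids of two links meet. Their tops and bottoms do not cross, so the left side of one trapezoid meets the other. Hence $O(nL^7)$ pairs of edges meet. Perturb the drawing so that each such pair crosses $O(1)$ times, at distinct points, and no edge passes through a vertex. Place a vertex at each crossing and subdivide parallel edges. The result is a planar graph with $\sum\deg^2=O(nL^7)$.

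We use the following theorem of Gazit and Miller \cite{GM90}. Give the vertices of a planar graph nonnegative masses, none exceeding $2/3$ of the total. Then the deletion of $O((\sum\deg^2)^{1/2})$ edges splits the graph into two pieces, each with at most $2/3$ of the mass.

Give mass $1$ to the endpoints and $0$ to the other vertices, and repeatedly split any piece of mass above $D$. The pieces with mass in $(D(3/2)^i,D(3/2)^{i+1}]$ are disjoint, so there are at most $(2n/D)(2/3)^i$ of them. By the Cauchy--Schwarz inequality, the number of deleted edges is
\[ O\Big(\sum_{i\ge0}\sqrt{(n/D)(2/3)^i\cdot nL^7}\Big)=O(nL^3\sqrt{L/D}). \]
Every original edge between different parts contains a deleted edge of its own.
\end{proof}

\begin{lemma}
\label{lem:w3}
$\|W_3\|_p=O(n\log n)$.
\end{lemma}
\begin{proof}
Let $X$ count the crowded endpoints $v$ inserted in phase $\tau$ with $L\le\ell(\sigma_v)<2L$. Each such $\sigma_v$ contains between $L/2$ and $4L$ endpoints. We show that $LX/n$ is $p$-summable.

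We have $X\le2N_S$, where $N_S$ counts all early segments. For $t\le t_0$, divide $S$ into $O(n/L)$ sets of size at most $L$. Lemma~\ref{lem:mom}(a) then gives $\|LX/n\|_p=O(t^{1/p})$.

Let $t>t_0$. Apply Lemma~\ref{lem:parts} with $D=Lt^{2j+6}$, and then Lemma~\ref{lem:buckets} to every part. This gives $O(\frac nL\log t)$ cores and containers in all. Call a container {\it overloaded} if more than $t$ early segments have an endpoint in it. The endpoints counted by $X$ are of three kinds.

\smallskip
{\it (i) At least $L/4$ endpoints in $\sigma_v$ lie outside the part of $v$.} Each such endpoint $q$ gives a link $(a,b,v,q)$ between different parts, where $a$ and $b$ are the top and bottom of $\sigma_v$. The segment of $v$ is early, and so are those of $a,b$ that are segments. For a fixed link of weight $L^i$ this has probability $\tau^{3-i}\le\tau^3L^i$. The expected number of these links is therefore $O(\tau^3nL^3t^{-j-3})=O(nt^{-j})$. So the expected number of endpoints of this kind is $O(\frac nLt^{-j})$.

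\smallskip
{\it (ii) The endpoint $v$ lies in an overloaded container.} By Lemma~\ref{lem:mom}(b), each container contributes $O(t^{1-j})$ in expectation.

\smallskip
{\it (iii) All other counted endpoints.} If $v$ is in part $P$, then $|\sigma_v\cap P|\ge L/4$, so $\sigma_v$ includes a core $A$ of $P$. Fix $A$ and a point $q\in A$, and consider all $v\in P$ of this kind with $A\subset\sigma_v$. There are none unless the set $A'$ of segments with an endpoint in $A$ is late. This set has at least $L/128$ members.

Let $M^+$ and $M^-$ be the variables of Lemma~\ref{lem:mono} for the (at most) $2L$ nearest segments above and below $q$. The trapezoids $\sigma_v$ all contain $q$. Their tops and bottoms move towards $q$ with time, and each is a side of the box or an early member of one of these two lists. So at most $1+M^++M^-$ pairs of a top and a bottom occur.

While the top and bottom stay fixed, the trapezoid containing $q$ can only shrink. Hence all the endpoints $v$ for one pair lie in the first of their trapezoids. They are covered by $O(1)$ containers, and they lie in no overloaded one, so they number $O(t)$. The core thus contributes $O(t)(1+M^++M^-){\bf 1}[A'\late]$. By Lemma~\ref{lem:mono} with $m=t^{6/7}$,
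\[ \E[M^\pm;A'\late]=O\big(mt^{-j}+t^km^{2-2k}\big)=O(t^{6/7-j}), \]
where the last step uses $k\ge4$.

\smallskip
Together the three kinds give $\E X=O(\frac nLt^{13/7-j}\log t)$. By Lemma~\ref{lem:mom}(b),
\[ \E X^p\le(4n\tau)^{p-1}\E X+\E[(2N_S)^p;N_S>2n\tau]=(4n\tau)^{p-1}\E X+O((n\tau)^{p-j}). \]
Since $n\tau=nt/L\ge t$, it follows that $\E(LX/n)^p=O(t^{p+6/7-j}\log t)$. The exponent is negative.
\end{proof}

Lemmas~\ref{lem:rec}, \ref{lem:split}, \ref{lem:w1} and~\ref{lem:w3} give $\|W\|_p=O(n\log n)$. Markov's inequality now yields our main upper bound.

\begin{theorem}
\label{thm:trap}
Let $k\ge4$ be a fixed even number. For the trapezoidal map of any $n$ disjoint segments in general position, any $k$-wise independent priorities, and any $\lambda\ge1$,
\[ \Pr[W\ge\lambda n\log n]=O\big(\lambda^{-(2k/7-1/9)}\big). \]
In particular, $4$-wise independence gives $\E W=O(n\log n)$.
\end{theorem}

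\noindent{\bf Remark} The bound on $\E W$ also holds when the priorities are the values of a random polynomial of degree at most $3$ modulo a prime larger than $n^4$. Adding independent fractional parts and rescaling puts them in our model. This affects the order only if there is a tie. A tie has probability at most $n^{-2}$, and $W=O(n^3)$ always.

\section{How far can the bounds be improved}
\label{sec:lower}

Our inputs consist of a {\it chain} $c_1,\ldots,c_z$, where $z\le n/2$, and $n-z$ {\it base} objects. Given the priorities $u_1,\ldots,u_z$ of the chain, put
\[ V=\sum\,\{\,i-1:\ c_i\mbox{ is a record of the chain and }u_i\ge1/4\,\}. \]
The base objects receive fully independent priorities, independent of the chain. Thus $k$-wise independence has to be checked only on the chain.

\begin{lemma}
\label{lem:input}
For each of the three problems and all large $n$, there is an input such that, conditionally on any priorities of the chain, $W\ge nV/10$ with probability at least $1/2$.
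\end{lemma}
\begin{proof}
With probability at least $1/2$, more than $n/10+1$ base objects have priority below $1/4$. Assume this. We show that each record $c_i$ counted in $V$ creates at least $n/10$ configurations with at least $i-1$ conflicts each.

For trapezoidal maps we use the two piles of Sen \cite{Sen19}. The base consists of short horizontal segments placed side by side. The chain consists of long horizontal segments that pass above all of them, numbered from the bottom up. A record $c_i$ creates a trapezoid above each inserted base segment, and this trapezoid is crossed by $c_1,\ldots,c_{i-1}$.

For Delaunay triangulations, put the base points on $[1,2]\times\{0\}$. Let $c_i=(0,y_i)$ with $1>y_1>\cdots>y_z>0$. The circle through $c_i$, $(x,0)$ and $(x',0)$ meets the $y$-axis at $y_i$ and at $xx'/y_i>1$. So the chain points inside it are exactly $c_1,\ldots,c_{i-1}$, and the base points inside it are those between $x$ and $x'$. A record $c_i$ therefore forms a Delaunay triangle with every two consecutive inserted base points. No fourth point lies on any of these circles, so this survives a small perturbation into general position. Lifting gives the input for 3-D hulls.
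\end{proof}

\subsection{Three-wise independence is not enough}

\begin{lemma}
\label{lem:simple}
For all $k\ge2$ and $h\ge1$, there are $k$-wise independent priorities on a chain of length $z=2h^2$ with
\[ \Pr[V\ge h^3/6]\ge\tfrac1{10}(4h^2)^{-\lfloor k/2\rfloor}. \]
\end{lemma}
\begin{proof}
Draw $w_1,\ldots,w_z$ independently and uniformly from $[0,1]$. Cut the second half of the chain into $h$ consecutive groups of size $h$. Cut $[1/2,1]$ into $h$ equal intervals, numbered from the right. From the $g$-th group select one index $i$ with $w_i$ in the $g$-th interval, if there is one. Each group succeeds with probability at least $1-e^{-1/2}>1/3$. Since there are only $h$ groups, at least $h/6$ indices are selected with probability at least $1/5$.

Independently, draw $k$-wise independent unbiased bits $\xi_1,\ldots,\xi_z$ that are all zero with probability at least $\frac12(2z)^{-\lfloor k/2\rfloor}$. The linear sample spaces of Alon, Babai and Itai \cite{ABI86} provide such bits. (For $k=3$, use a random affine function over $GF(2)$ of the binary digits of $i$.) Put $\zeta_i=\xi_i$ if $i$ is selected and $\zeta_i=1-\xi_i$ otherwise. Let $u_i=(\zeta_i+w_i)/2$.

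Conditionally on $w$, the bits $\zeta_i$ are $k$-wise independent and unbiased. So the $u_i$ are uniform and $k$-wise independent. If $\xi=0$, the selected priorities decrease within $[1/4,1/2]$, and all others exceed $1/2$. Every selected index is then a record and contributes at least $h^2$ to $V$.
\end{proof}

\begin{theorem}
\label{thm:mean}
For each of the three problems there are inputs and $3$-wise independent priorities with $\E W=\Omega(n^{3/2})$. There are also inputs and pairwise independent priorities with $\E W=\Omega(n^2)$.
\end{theorem}
\begin{proof}
For $k=3$, use Lemmas~\ref{lem:input} and~\ref{lem:simple} with $h=\lfloor\sqrt n/2\rfloor$.

For $k=2$, take $z=\lfloor n/2\rfloor$ and $u_i=(w-iw')\bmod1$, where $w$ and $w'$ are independent and uniform in $[0,1]$. These priorities are pairwise independent. With probability $1/(8z)$ we have $w>1/2$ and $w'<1/(4z)$. Then every $c_i$ is counted in $V$, so $V=\Omega(n^2)$.
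\end{proof}

The constants in Lemma~\ref{lem:simple} do not depend on $k$. Taking $h$ polylogarithmic shows that high probability bounds like those of \cite{Sen19} need almost logarithmic independence.

\begin{coro}
Let $a$ be fixed and let $k=o(\log n/\log\log n)$. For each of the three problems there are inputs and $k$-wise independent priorities with $\Pr[W\ge n\log^an]\ge n^{-o(1)}$.
\end{coro}

\subsection{The exponent $2k/7$}

For even $k$, Lemma~\ref{lem:simple} only limits the exponent to $k/3$, because it finds about $\sqrt z$ records. We now plant about $z^{3/4}$ records at the same price $z^{-k/2}$.

Let $h\ge2$ be an integer and let $z=h^4$. Cut the chain into $h^2$ consecutive {\it blocks} of $h^2$ objects. Cut each block into $h$ consecutive {\it slots} of $h$ objects.

Cut $[0,1]$ into $Q=4h^3$ equal {\it cells}. The cells in $[1/4,1/2]$ form $h^2$ {\it windows} of $h$ consecutive cells. Number the windows from the right, and likewise the cells $1,\ldots,h$ within each window. Window $b$ belongs to block $b$. We specify only the cell of each priority; positions within cells are uniform and fully independent. We write $U$ for the uniform distribution on cells, whether for one object or for several.

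Define a distribution $\rho$ as follows. Each block $b$ draws an independent uniform {\it offset} $\omega_b\in\{0,\ldots,h-1\}$. The {\it target} of the objects in its $i$-th slot is cell $i+\omega_b$ of its window, counted modulo $h$. Given the offsets, the objects are independent. Each goes to its target with probability $1/h$, and otherwise to a uniform cell of $[1/2,1]$.

\begin{lemma}
\label{lem:planted}
Under $\rho$, we have $V=\Omega(h^7)$ with probability $\Omega(1)$.
\end{lemma}
\begin{proof}
Call slot $i$ of block $b$ {\it good} if $i+\omega_b\le h$ and one of its objects goes to the target. The first such object is a record, since every object before it in the chain lies in a cell further to the right.

The last $\lfloor h^2/2\rfloor$ blocks have at most $h^3$ slots. The expected number of good ones is at least $\lfloor h^2/2\rfloor(h/2)(1-1/e)$. So with probability $\Omega(1)$ there are $\Omega(h^3)$ of them. Each contributes at least $h^4/2$ to $V$.
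\end{proof}

The distribution $\rho$ is far from $k$-wise independent. The next lemma is the main step in making it part of a $k$-wise independent distribution.

\begin{lemma}
\label{lem:dom}
For fixed $k$, every nonnegative function $f$ of the cells with degree at most $k$ satisfies $\E_\rho f=O(h^{2k})\,\E_Uf$.
\end{lemma}
\begin{proof}
Obtain $\rho_\eta$ from $\rho$ by keeping each coordinate independently with probability $\eta$ and otherwise resampling it from $U$. Then $F(\eta)=\E_{\rho_\eta}f$ is a polynomial of degree at most $k$, with $F(1)=\E_\rho f$. We shall prove
\begin{equation}
\label{eq:small}
0\le F(\eta)=O(\E_Uf)\qquad\mbox{for }0\le\eta\le h^{-2}.
\end{equation}
Lagrange interpolation at the points $i/(kh^2)$, $0\le i\le k$, then gives the lemma. Fix $\eta$ in this range.

\smallskip
{\it Step 1: removing the bias towards $[1/2,1]$.} Fix the offsets. For one object, let $T$ be the point mass at its target, and let $U'$ be uniform on the cells of $[1/2,1]$. Under $\rho_\eta$ the object has law
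\[ \pi=\pi'+\eta(1-1/h)(U'-U),\qquad\mbox{where }\ \pi'=(1-\eta/h)U+(\eta/h)T . \]
Since $|U'-U|=U$ and $\pi'\ge(1-1/h)U$ pointwise, we have $|\pi/\pi'-1|\le h^{-2}$. Apply Lemma~\ref{lem:tilt} to the $h^4$ objects, with laws $\pi'$ and $\theta=h^{-2}$, and then average over the offsets. This gives $F(\eta)=O(\E_{\rho'}f)$, where $\rho'$ draws the offsets and then uses the laws $\pi'$. The blocks are independent under $\rho'$.

The {\it label} of an object is its cell if this lies in the window of its block, and $*$ otherwise. Given all labels, the cells have the same conditional distribution under $\rho'$ and under $U$, namely a product distribution. Averaging over it preserves nonnegativity and degree. So we may assume that $f$ depends only on the labels.

\smallskip
{\it Step 2: a single block.} A {\it pattern} $\alpha$ assigns cells of the window to $|\alpha|\le k$ distinct objects of the block. Under $U$ it occurs with probability $Q^{-|\alpha|}$. Under $\rho'$, given the offset, this probability is multiplied by a factor for each object of $\alpha$. The factor is $1-\eta/h+\eta Q/h\le5$ if the assigned cell is the object's target, and $1-\eta/h$ otherwise. For each object, exactly one of the $h$ offsets gives the first case. Hence
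\begin{equation}
\label{eq:pattern}
\big|\Pr\nolimits_{\rho'}[\alpha]-\Pr\nolimits_U[\alpha]\big|=O(1/h)\,Q^{-|\alpha|}.
\end{equation}

Let $g$ be any function of the labels of the block with degree at most $k$. It is a linear combination of the indicators of patterns. Write $\bar\alpha$ for the label vector that agrees with $\alpha$ and is $*$ elsewhere. By M\"obius inversion, the coefficient of a pattern $\alpha'$ is $\sum_{\alpha\subseteq\alpha'}(-1)^{|\alpha'|-|\alpha|}g(\bar\alpha)$. Therefore
\[ \E_{\rho'}g-\E_Ug=\sum_\alpha\Delta(\alpha)g(\bar\alpha),\qquad
\Delta(\alpha)=\sum_{\alpha'\supseteq\alpha}(-1)^{|\alpha'|-|\alpha|}\big(\Pr\nolimits_{\rho'}[\alpha']-\Pr\nolimits_U[\alpha']\big). \]
By (\ref{eq:pattern}),
\[ |\Delta(\alpha)|=O(1/h)\,Q^{-|\alpha|}(1+h/Q)^{h^2}=O(1/h)\,Q^{-|\alpha|}. \]
Under $U$, the label vector equals $\bar\alpha$ with probability at least $Q^{-|\alpha|}(1-h/Q)^{h^2}\ge\frac34Q^{-|\alpha|}$. Let $\psi(\bar\alpha)$ be $\Delta(\alpha)$ divided by the probability of $\bar\alpha$, and let $\psi=0$ on all other label vectors. Then $|\psi|=O(1/h)$, and
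\[ \E_{\rho'}g=\E_U[g\,(1+\psi)]\qquad\mbox{for every $g$ of degree at most $k$.} \]
Taking $g=1$ shows that $\E_U\psi=0$.

\smallskip
{\it Step 3: all blocks.} When the other blocks are fixed, $f$ has degree at most $k$ in the labels of any one block. Applying Step 2 to one block at a time gives $\E_{\rho'}f=\E_U[f\prod_b(1+\psi_b)]$. Now use Lemma~\ref{lem:tilt} with the $h^2$ blocks as variables and $\theta=O(1/h)$. It gives $\E_{\rho'}f=O(\E_Uf)$, which proves (\ref{eq:small}).
\end{proof}

By Lemmas~\ref{lem:dual} and~\ref{lem:dom}, there is a $k$-wise independent distribution $\nu\ge\Omega(h^{-2k})\rho$. Under $\nu$, Lemmas~\ref{lem:input} and~\ref{lem:planted} give $W=\Omega(nh^7)$ with probability $\Omega(h^{-2k})$, provided that $h^4\le n/2$. Taking $h=\lceil Cx^{1/7}\rceil$ for a large constant $C$ proves our main lower bound.

\begin{theorem}
\label{thm:tail}
For every fixed $k\ge2$ there is $c>0$ such that the following holds for all large $n$ and all $1\le x\le cn^{7/4}$. For each of the three problems there are an input of size $n$ and $k$-wise independent priorities, both depending on $x$, with
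\[ \Pr[W\ge xn]\ge c\,x^{-2k/7}. \]
\end{theorem}

Take $x=cn^{7/4}$ and $\lambda=x/\log n$. It follows that no estimate $\Pr[W\ge\lambda n\log n]=O(\lambda^{-p})$ with $p>2k/7$ is a consequence of $k$-wise independence. Together with Theorem~\ref{thm:trap}, this places the best exponent for trapezoidal maps in $[2k/7-1/9,\,2k/7]$ for every even $k\ge4$.

\medskip
\noindent{\bf Remark} We have not closed the gap of $1/9$, and for odd $k$ our upper bound is only the one for $k-1$. For Delaunay triangulations and even $k\ge6$, the supremum of the valid exponents lies between $k/4$ and $2k/7$. Whether their expected work is $O(n\log n)$ for $k=4$ or $5$ is not decided here.

\section{Appendix}

Both coverings come from familiar sweep constructions. Put $\beta=L/64$.

\paragraph{Proof of Lemma~\ref{lem:runs}.}
We imitate the leaves of a multiversion B-tree \cite{BGO96}. Sweep a vertical line from left to right. Keep the ordered list of the segments it meets divided into consecutive blocks, starting with one empty block. Each insertion or deletion is an update to one block.

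When a block has received $\beta$ updates, retire it, together with one neighbour if it has any. Divide their current members into $O(1)$ new consecutive blocks with sizes in $[2\beta,4\beta)$. If there are fewer than $2\beta$ members, form a single {\it small} block instead. The initial block is also small.

A block that is not small has at least $\beta$ members that stay for its whole life. These form its core. It follows by induction that a small block is always the only block. Every block has at most $5\beta$ members over its life. There are at most $2n/\beta$ rebuildings.

Consider the sequences of at most $130$ blocks that are consecutive at some moment. Each rebuilding creates $O(1)$ of them, so there are $O(n/L)$ in all. For each sequence, let $B$ consist of all segments that ever belong to its blocks, and let $A$ range over the cores of its blocks.

A run $R$ with $64\beta\le|R|<128\beta$ is a consecutive portion of the list at some moment. It meets at most $130$ blocks and includes at least two whole blocks. One of these two avoids $s$, and its core serves as $A$. \hfill$\Box$

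\paragraph{Proof of Lemma~\ref{lem:buckets}.}
Recursively halve $P$ by vertical lines that avoid all endpoints, as long as the current set has at least $L/4$ points. This gives a tree of depth $O(\log(D/L))$. For $\sigma$ as in the statement, take the lowest node whose set includes $\sigma\cap P$. This node is not a leaf, and its line has points of $\sigma\cap P$ on both sides. So the line passes through $\sigma$.

Fix an internal node. Let $P'$ be its points to the right of its line; the left side is treated symmetrically. Let $a_0,a_1,\ldots$ be the segments that cross the line, from the bottom up, including the horizontal sides of the box. For $q\in P'$, let $y(q)$ be the largest $i$ such that $a_i$ passes through $q$ or vertically below it. Suppose that a trapezoid $\sigma$ crosses the line and has bottom $a_i$, top $a_{i'}$ and right side at abscissa $x_0$. Since segments do not cross,
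\[ \sigma\cap P'=\{q\in P':\ x(q)<x_0,\ i\le y(q)<i'\}. \]

Insert the points of $P'$ from left to right into a list sorted by $y$, with ties broken in a fixed way. By the formula, $\sigma\cap P'$ is a consecutive portion of this list at some moment. Keep the list divided into consecutive buckets, starting with one empty bucket. When a bucket reaches $2\beta$ points, replace it by two buckets of $\beta$ points. The container of a bucket is the set of all points it ever holds. The core of a bucket other than the first is the set of its $\beta$ initial points.

A node with $m\ge L/4$ points produces $O(m/L)$ buckets, which gives the stated totals. On each side of the line, $\sigma\cap P$ meets at most $4L/\beta+2$ current buckets, whose containers cover it. On one side it has at least $8\beta$ points. There it includes a whole bucket other than the first, and hence a core. \hfill$\Box$

\end{document}
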